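\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Self-Supervised Transfer Learning by Distribution Matching:\\
An Elementary Proof of the End-to-End Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distribution Matching (DM) trains an encoder to align augmented views and to reproduce a prescribed mixture on a sphere. Jiao, Ma, Sun, Wang and Wang bound the downstream classification risk of its neural minimax estimator. We give a short proof of their end-to-end theorem, based on the distance from a representation to a ball around its reference centre. Because this distance is convex and Lipschitz, the risk is at most linear in the DM objective. A histogram estimate and piecewise linear interpolation then suffice in place of empirical-process theory and deep-network approximation theory. The resulting bound is also stronger: it has no augmentation-coverage term, no target-sample term and no logarithmic factor.
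\end{abstract}

\section{INTRODUCTION}

Self-supervised transfer learning aims to make a classification problem easy by first fitting an encoder to unlabelled data. An end-to-end guarantee has to explain why a small pretraining objective gives a good classifier, and why the fitted encoder has a small objective. For Distribution Matching (DM), the main theorem of \citet[Theorem~2]{jiao2025} does both. With $n_S$ unlabelled observations in dimension $d$ and $n_T(k)$ labelled observations in class $k$, it bounds the expected nearest-centroid error by
\begin{equation}\label{eq:original}
(1-\sigma_{n_S})
+\widetilde{\mathcal O}\Bigl(n_S^{-\min\{\frac1{2d+4},\frac\alpha2,\frac\beta2\}}\Bigr)
+\mathcal O\Bigl(\frac1{\min_k\sqrt{n_T(k)}}\Bigr).
\end{equation}
Here $\sigma_{n_S}$ measures augmentation coverage, and $\alpha,\beta$ are the decay exponents of the domain shift.

The original proof compares inner products of class centres with a random threshold. That threshold involves augmentation stability, the norms of the empirical centres and their estimation errors, each of which needs its own bound. The objective is then controlled through symmetrisation, vector contraction, Dudley's integral, the pseudodimension of ReLU networks and a deep-network approximation theorem with Lipschitz control.

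We work with a single function for each class: the distance to a ball containing the matched reference component. The transport cost controls its source expectation. Its Lipschitz property carries that control to the target domain, and its convexity carries it to the empirical centre. No class centre has to be estimated accurately, since any point near the correct ball will do.

\subsection{Contributions}

The argument simplifies each of the three stages of the analysis.
\begin{enumerate}[(a)]
\item \textbf{Classification by convexity.} One application of Markov's inequality bounds the risk linearly in the matching error, even with one label per class (Theorem~\ref{thm:pop}). This requires narrow reference components, which the original hypotheses already force (Proposition~\ref{prop:spread}).
\item \textbf{Stochastic error by a histogram.} The encoders and critics are uniformly Lipschitz by definition. A single partition into cubes therefore controls the stochastic error, with no reference to the architecture (Lemma~\ref{lem:sta}).
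\item \textbf{Approximation by interpolation.} The original risk bound takes a square root of the objective, so it needs approximation error of order $N^{-2/d}$ from $N$ neurons. The linear bound needs only $N^{-1/d}$, which ordinary interpolation provides. The interpolant also meets the range constraint of the sieve, because chords leave a sphere only to second order (Lemma~\ref{lem:app}).
\end{enumerate}
Together these give the bound $\mathcal O(n_S^{-1/(2d+4)}+n_S^{-\alpha})$ for the same estimator, which implies \eqref{eq:original}. Beyond elementary inequalities, we use only Kantorovich--Rubinstein duality, on which the estimator itself is based.

\subsection{Related work}

The model, the estimator and all five assumptions below are due to \citet{jiao2025}; we refer to the revised version of their paper, with the leakage condition. We retain their separation of matched from off-matched transport mass and their standard error decomposition. Their classification argument extends \citet{huang2023} and \citet{duan2025}. The closest later analysis we know is that of \citet{jiao2026}, for a flow-based variant. It assumes disjoint reference supports, uses population centres, and obtains $1-\sigma$ plus a multiple of the square root of the population loss. Neither its theorem nor the conditional population theorem of \citet[Theorem~1]{jiao2025} is used or reproved here.

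Our tools have familiar precedents. \citet{arora2019} apply Jensen's inequality to mean classifiers, and \citet{galanti2022} and \citet{luthra2026} bound few-shot nearest-centroid error by moments. The histogram estimate is the one-scale form of the partition method of \citet{dudley1969}. \citet{huang2022} bound the stochastic error of adversarial estimators through a smoothness class in place of a network class.

The interpolant is that of \citet[Proposition~1]{yarotsky2018}; see \citet{hong2024} for its regularity. We describe it by random rounding, as is customary for the extension of \citet{lovasz1983}. Its second-order deviation from a sphere is a known feature of finite element schemes with nodal constraints, such as those in \citet{bartels2010}. Our contribution is the reduction that makes these elementary tools sufficient.

\section{METHODOLOGY}

\subsection{Statistical setting and reference law}

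We recall the construction of \citet{jiao2025} with as many reference components as target classes, the regime of their theorem. Norms are Euclidean unless marked otherwise. The source sample consists of $n_S$ i.i.d.\ copies of $X_S\sim\P_S$. The independent target sample consists of i.i.d.\ copies of $(X_T,Y)\sim\P_T$, with $Y\in\{1,\ldots,K\}$. We take $2\le K\le d^\star\le d$, the case $K=1$ being trivial.

Augmentations $A,A_1,A_2,\ldots$ are drawn independently and uniformly from a family $\mathcal A$ that contains the identity and has at most $M$ members. A set $\mathcal X\subseteq[0,1]^d$ contains the supports of all raw and augmented observations. The class $\mathcal F$ consists of the $L$-Lipschitz maps $f:\R^d\to\R^{d^\star}$ with $\norm{f}=R$ on $\mathcal X$.

Let $\bm c_1,\ldots,\bm c_K\in\R^{d^\star}$ be orthonormal, and let $V$ be uniform on the unit sphere. For a spread $\epsilon\ge0$, the $k$th reference component $\P_{\mathcal R}(k)$ is the law of
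\[
\mathcal P_k=R\,\frac{\bm c_k+\epsilon V}{\norm{\bm c_k+\epsilon V}}.
\]
The reference variable $\mathcal R\sim\P_{\mathcal R}$ is drawn from component $\mathcal C$, where $\P(\mathcal C=k)=\alpha_k$. Writing $\P_f$ for the law of $f(A(X_S))$ and $\W$ for the first-order Wasserstein distance, the DM objective is
\[
\mathcal L(f)=\E\norm{f(A_1(X_S))-f(A_2(X_S))}^2+\lambda\W(\P_f,\P_{\mathcal R}),\qquad\lambda>0.
\]

\subsection{Estimation}

Let $\mathcal G$ be the class of $1$-Lipschitz real functions vanishing at the origin; any other Lipschitz scale can be moved into $\lambda$. For compactly supported probability laws, Kantorovich--Rubinstein duality states that $\W(\mu,\nu)=\sup_{g\in\mathcal G}\int g\,d(\mu-\nu)$ \citep[Remark~6.5]{villani2009}. Set
\[
u_{f,g}(\bm x,A_1,A_2)=\norm{f(A_1(\bm x))-f(A_2(\bm x))}^2
-\frac\lambda2\sum_{j=1}^2g\bigl(f(A_j(\bm x))\bigr),
\]
and $\mathcal L(f,g)=\E\{u_{f,g}(X_S,A_1,A_2)+\lambda g(\mathcal R)\}$, so that $\mathcal L(f)=\sup_{g\in\mathcal G}\mathcal L(f,g)$. Let $\widehat{\mathcal L}(f,g)$ be the corresponding average over the source sample, with independent draws of $(A_1,A_2,\mathcal R)$ for each observation. For the sieves specified in Section~\ref{sec:sample}, the estimator is
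\[
\hat f\in\argmin_{f\in\widehat{\mathcal F}}\ \sup_{g\in\widehat{\mathcal G}}\widehat{\mathcal L}(f,g).
\]

\subsection{Downstream inference}

Throughout, we condition on the class counts $n_T(k)\ge1$. Two views of each labelled observation are drawn, and $\widehat{\bm\mu}(k)$ is the average of $f$ over the $2n_T(k)$ views in class $k$. The classifier and its risk are
\[
G_f(\bm x)\in\argmin_k\norm{f(\bm x)-\widehat{\bm\mu}(k)},\qquad
\Err(G_f)=\P_T\{G_f(X_T)\ne Y\}.
\]
Expanding the squared distance gives the affine form used by \citet{jiao2025}. We write $\E_T$ for expectation over the augmented target sample.

\section{THEORETICAL GUARANTEES}

Constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on fixed model parameters, and $\widetilde{\mathcal O}$ also hides logarithms. The spread $\epsilon$ may vary with $n_S$, and no constant depends on it. Complete proofs are in Appendices~\ref{app:pop} and~\ref{app:sample}.

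\subsection{Structural shift, augmentation and identifiability}

The target classes form a partition $\{C_T(k)\}$, with $Y=k$ on $C_T(k)$. A corresponding measurable source partition $\{C_S(k)\}$ of $\mathcal X$ is given. The class probabilities $p_S(k),p_T(k)$ and class-conditional laws $\P_S(k),\P_T(k)$ satisfy
\begin{equation}\label{eq:shift}
\max_k\W(\P_S(k),\P_T(k))\le\epsilon_1,\qquad
\max_k\abs{p_S(k)-p_T(k)}\le\epsilon_2.
\end{equation}
As in the original analysis, a lower bound $p>0$ on the $p_S(k)$ is one of the fixed parameters.

\begin{definition}
The family $\mathcal A$ is a \emph{$(\sigma,\delta)$-augmentation} if each class has a core $C_T^\circ(k)\subseteq C_T(k)$ of $\P_T(k)$-probability at least $\sigma$ such that
\[
\min_{A,A'\in\mathcal A}\norm{A(\bm x)-A'(\bm x')}\le\delta
\qquad\text{for all }\bm x,\bm x'\in C_T^\circ(k).
\]
\end{definition}

\begin{assumption}[Regularity]\label{ass:lip}
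Every $A\in\mathcal A$ is $Q$-Lipschitz on $[0,1]^d$.
\end{assumption}

Given $f$, let $\Q^\star$ be a coupling of $(X_S,A)$ with $(\mathcal C,\mathcal R)$ under which $\E\norm{f(A(X_S))-\mathcal R}=\W(\P_f,\P_{\mathcal R})$. Put $q_k=\Q^\star\{X_S\in C_S(k),\,\mathcal C=\tau(k)\}$, where the permutation $\tau$ maximises $\sum_kq_k$.

\begin{assumption}[Identifiability]\label{ass:id}
For every $k$, we have $q_k>0$ and
\[
p_S(k)+\alpha_{\tau(k)}-2q_k\le C_{\mathrm{id}}\W(\P_f,\P_{\mathcal R}).
\]
\end{assumption}

\subsection{Population guarantee}

\begin{theorem}\label{thm:pop}
Let $\epsilon\le1/8$ and let $f$ be $\bar L$-Lipschitz. Under Assumptions~\ref{ass:lip} and~\ref{ass:id}, for all class counts $n_T(k)\ge1$,
\[
\E_T\Err(G_f)\le\frac{12(M+K)}R\,\eta,\qquad
\eta:=\frac{1+2RC_{\mathrm{id}}}p\,\W(\P_f,\P_{\mathcal R})+\bar LQ\epsilon_1.
\]
\end{theorem}

The proof encloses each reference component in a ball of radius $R/4$. The expected distance to the correct ball is at most $\eta$ for an augmented target observation, and hence for an empirical centre. For an unaugmented test observation it is at most $M\eta$. A classification error forces one of these distances to exceed $R/12$.

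\subsection{Non-asymptotic sample complexity}\label{sec:sample}

The encoder sieve $\widehat{\mathcal F}$ consists of the $\bar L$-Lipschitz ReLU networks $f:\R^d\to\R^{d^\star}$ with $D_1$ hidden layers, width at most $W_1$ and output coordinates bounded by $B_1$ on the input domain, such that
\[
R-\Delta\le\norm{f(\bm x)}\le R+\Delta\qquad(\bm x\in\mathcal X).
\]
Here $N=D_1W_1$ and $\Delta=\widetilde{\mathcal O}(N^{-2/d})$. As in \citet{jiao2025}, $B_1$, $\bar L$ and the constant in $\Delta$ are sufficiently large. For our explicit construction it is enough that
\begin{equation}\label{eq:sieve}
B_1\ge R,\quad \bar L\ge2L\sqrt d,\quad \Delta\ge C_\Delta N^{-2/d},\quad
W_1\ge2(d+d^\star+1),\quad D_1\ge d+2,
\end{equation}
where $C_\Delta$ depends only on $d,d^\star,L,R$. The original paper leaves the minimum width and depth implicit in its approximation theorem. Remark~\ref{rem:sieve} shows that nothing is lost by making them explicit.

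The critic sieve $\widehat{\mathcal G}\subseteq\mathcal G$ consists of networks of depth $D_2$ and width $W_2$. It is required, as in the original theorem, to satisfy
\begin{equation}\label{eq:critic}
\zeta:=\sup_{g\in\mathcal G}\inf_{\hat g\in\widehat{\mathcal G}}\ \sup_{\norm{\bm z}\le R+\Delta}\abs{g(\bm z)-\hat g(\bm z)}
=\widetilde{\mathcal O}\{(D_2W_2)^{-2/d^\star}\}.
\end{equation}
The family $\mathcal A=\mathcal A_{n_S}$ may vary with $n_S$, while $M$ and $Q$ stay fixed.

\begin{assumption}[Shift scale]\label{ass:rates}
For some $\alpha,\beta>0$, we have $\epsilon_1\lesssim n_S^{-\alpha}$ and $\epsilon_2\lesssim n_S^{-\beta}$.
\end{assumption}

\begin{assumption}[Refinement]\label{ass:refine}
Each $\mathcal A_n$ is a $(\sigma_n,\delta_n)$-augmentation, with $\sigma_n\to1$ and $\delta_n\to0$.
\end{assumption}

\begin{assumption}[Realizability]\label{ass:real}
Some $\phi\in\mathcal F$ satisfies $\phi\circ A=\phi$ on $\mathcal X$ for all $A\in\mathcal A$, and the sets $\phi(C_S(k))$ are at positive distances from one another. Lipschitz maps $T_k:\phi(C_S(k))\to\operatorname{supp}\P_{\mathcal R}(k)$ push $\phi_\sharp\P_S(k)$ forward to $\P_{\mathcal R}(k)$. The weights are $\alpha_k=p_S(k)$, and $f^\star=T\circ\phi$ lies in the fixed class $\mathcal F$, where $T$ is a common extension of the $T_k$.
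\end{assumption}

The last sentence records the conventions that \citet{jiao2025} impose together with this assumption. We use only the consequences
\begin{equation}\label{eq:ideal}
f^\star\in\mathcal F,\qquad f^\star\circ A=f^\star\ \text{on }\mathcal X,\qquad
f^\star_\sharp\P_S(k)=\P_{\mathcal R}(k),\qquad \P_{f^\star}=\P_{\mathcal R}.
\end{equation}
An invariant Lipschitz map is nearly constant on each class core. It can therefore reproduce a reference component only if that component is narrow.

\begin{proposition}\label{prop:spread}
If $\mathcal A$ is a $(\sigma,\delta)$-augmentation and Assumption~\ref{ass:real} holds, then
\[
\frac{R\epsilon}{d^\star(1+\epsilon)}\le L\delta+4R(1-\sigma)+2L\epsilon_1.
\]
\end{proposition}

\begin{theorem}[End-to-end risk bound]\label{thm:main}
Suppose Assumptions~\ref{ass:lip} and \ref{ass:rates}--\ref{ass:real} hold. Suppose that, for fixed $c_0,C_{\mathrm{id}}>0$, Assumption~\ref{ass:id} holds for every $f\in\widehat{\mathcal F}$ with $\mathcal L(f)\le c_0$. If $D_1W_1\asymp D_2W_2\asymp n_S^{d/(2d+4)}$, then for all sufficiently large $n_S$ and all class counts $n_T(k)\ge1$,
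\begin{equation}\label{eq:main}
\E\,\Err(G_{\hat f})\lesssim n_S^{-\frac1{2d+4}}+n_S^{-\alpha}.
\end{equation}
In particular, the bound \eqref{eq:original} holds. Moreover, \eqref{eq:main} remains valid if Assumption~\ref{ass:refine} is replaced by $\epsilon\le1/8$.
\end{theorem}

The further conditions $D_2\lesssim D_1$ and $W_2\lesssim W_1$ of the original statement are not needed.

\begin{remark}[The sieve constants]\label{rem:sieve}
Conditions \eqref{eq:sieve} serve only to construct one member of $\widehat{\mathcal F}$ within $\mathcal O(N^{-1/d})$ of $f^\star$. \citet{jiao2025} define $\Delta$ as a bound on the ReLU approximation error. Whenever it is such a bound, an $\bar L$-Lipschitz network of the given architecture lies within $\Delta$ of $f^\star$, and so belongs to $\widehat{\mathcal F}$. Our proof then applies without \eqref{eq:sieve} or Lemma~\ref{lem:app}, and \eqref{eq:oracle} below even gives $\widetilde{\mathcal O}(n_S^{-1/(d+2)})+\mathcal O(n_S^{-\alpha})$. We include the construction so that Theorem~\ref{thm:main} rests on no imported approximation theorem.
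\end{remark}

\section{DISCUSSION}

The end-to-end guarantee for DM comes from the geometry of the reference law. Identifiability places most of each class near its own ball, and averaging respects that ball. This is why one label per class suffices for the stated rate. Identifiability remains a substantive hypothesis, since it is what ties the reference components to the labels.

Proposition~\ref{prop:spread} also exposes a restriction in the original hypotheses: they can hold for all large $n_S$ only if the spread is zero or tends to zero. Our risk bound does not depend on this degeneracy. The last assertion of Theorem~\ref{thm:main} drops augmentation refinement and covers every fixed $\epsilon\le1/8$, including the value $10^{-3}$ used in the image experiments of \citet{jiao2025}.

\appendix

\section{Population guarantee}\label{app:pop}

\subsection{Proof of Theorem~\ref{thm:pop}}

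Write $t_+=\max(t,0)$ and define the convex, $1$-Lipschitz functions
\[
h_k(\bm z)=\bigl(\norm{\bm z-R\bm c_{\tau(k)}}-R/4\bigr)_+.
\]
Normalising $\bm c_j+\epsilon V$ moves it by at most $\epsilon$, so $\norm{\mathcal P_j-R\bm c_j}\le2R\epsilon\le R/4$. Hence $h_k(\mathcal R)$ vanishes when $\mathcal C=\tau(k)$, and it is always at most $2R$. Under $\Q^\star$, therefore,
\[
h_k\bigl(f(A(X_S))\bigr)\le\norm{f(A(X_S))-\mathcal R}+2R\,\mathbf 1\{\mathcal C\ne\tau(k)\}.
\]
Integrate over $\{X_S\in C_S(k)\}$. The indicator integrates to $p_S(k)-q_k$, which is at most $C_{\mathrm{id}}\W(\P_f,\P_{\mathcal R})$ by Assumption~\ref{ass:id} and $q_k\le\alpha_{\tau(k)}$. Thus
\[
\E\bigl\{h_k(f(A(X_S)))\mid X_S\in C_S(k)\bigr\}\le\frac{1+2RC_{\mathrm{id}}}p\,\W(\P_f,\P_{\mathcal R}).
\]
Each $h_k\circ f\circ A$ is $\bar LQ$-Lipschitz, so \eqref{eq:shift} gives
\[
\E\bigl\{h_k(f(A(X_T)))\mid Y=k\bigr\}\le\eta.
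\]
The centre $\widehat{\bm\mu}(k)$ is an average of such augmented representations, and $h_k$ is convex. Also, $h_k\ge0$ and $A$ is the identity with probability at least $1/M$. These two facts give, respectively,
\begin{equation}\label{eq:moments}
\E_T\,h_k(\widehat{\bm\mu}(k))\le\eta,\qquad \E\,h_Y(f(X_T))\le M\eta.
\end{equation}

Let $H=h_Y(f(X_T))+\sum_kh_k(\widehat{\bm\mu}(k))$. If $H\le R/12$, then $f(X_T)$ is within $R/3$ of $R\bm c_{\tau(Y)}$, and each $\widehat{\bm\mu}(k)$ is within $R/3$ of $R\bm c_{\tau(k)}$. For $k\ne Y$ we then have
\[
\norm{f(X_T)-\widehat{\bm\mu}(Y)}\le\tfrac23R<\bigl(\sqrt2-\tfrac23\bigr)R\le\norm{f(X_T)-\widehat{\bm\mu}(k)},
\]
so the prediction is correct. By Markov's inequality and \eqref{eq:moments},
\[
\E_T\Err(G_f)\le\P(H>R/12)\le12(M+K)\eta/R.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:spread}}

Let $X,X'$ be independent with law $\P_T(1)$. With probability at least $1-2(1-\sigma)$, both lie in the core. They then have views within $\delta$ of each other, so $\norm{f^\star(X)-f^\star(X')}\le L\delta$ by \eqref{eq:ideal}. Otherwise this distance is at most $2R$. Replacing the law of $X$, and then that of $X'$, by $\P_S(1)$ changes its expectation by at most $2L\epsilon_1$ in total. For an independent copy $\mathcal P_1'$ of $\mathcal P_1$, it follows from \eqref{eq:ideal} that
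\[
\E\norm{\mathcal P_1-\mathcal P_1'}\le L\delta+4R(1-\sigma)+2L\epsilon_1.
\]
On the other hand, $\E\,\bm c_2^\top\mathcal P_1'=0$ by reflection symmetry. Jensen's inequality gives
\[
\E\norm{\mathcal P_1-\mathcal P_1'}\ge\E\abs{\bm c_2^\top\mathcal P_1}
\ge\frac{R\epsilon}{1+\epsilon}\E\abs{\bm c_2^\top V}
\ge\frac{R\epsilon}{1+\epsilon}\E(\bm c_2^\top V)^2
=\frac{R\epsilon}{d^\star(1+\epsilon)}.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:main}}\label{app:sample}

Write $n=n_S$, and take $n$ large enough that $\Delta\le R$.

\subsection{Error decomposition}

Let $\mathcal E=\sup_{f\in\widehat{\mathcal F},\,g\in\widehat{\mathcal G}}\abs{\mathcal L(f,g)-\widehat{\mathcal L}(f,g)}$. Suppose that $f_0\in\widehat{\mathcal F}$ satisfies $\norm{f_0-f^\star}\le s$ on $\mathcal X$. By \eqref{eq:ideal}, its alignment loss is at most $4s^2$ and $\W(\P_{f_0},\P_{\mathcal R})\le s$. Using in turn \eqref{eq:critic}, the minimality of $\hat f$ and $\widehat{\mathcal G}\subseteq\mathcal G$, we obtain
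\begin{equation}\label{eq:decomp}
\begin{aligned}
\mathcal L(\hat f)
&\le\sup_{g\in\widehat{\mathcal G}}\widehat{\mathcal L}(\hat f,g)+\mathcal E+2\lambda\zeta
\le\sup_{g\in\widehat{\mathcal G}}\widehat{\mathcal L}(f_0,g)+\mathcal E+2\lambda\zeta\\
&\le4s^2+\lambda s+2\mathcal E+2\lambda\zeta.
\end{aligned}
\end{equation}

\subsection{The stochastic error}

\begin{lemma}\label{lem:sta}
$\E\,\mathcal E\lesssim n^{-1/(d+2)}$.
\end{lemma}

\begin{proof}
Let $P_n$ be the empirical law of $n$ independent draws from a law $P$ whose support is partitioned into cells $I_1,\ldots,I_J$. Consider functions $u$ with $\abs u\le b$ and oscillation at most $\omega$ on each cell. Replacing $u$ by one of its values on each cell gives
\begin{equation}\label{eq:hist}
\E\sup_u\abs{P_nu-Pu}\le2\omega+b\sum_j\E\abs{P_n(I_j)-P(I_j)}
\le2\omega+b\sum_j\sqrt{\frac{P(I_j)}n}\le2\omega+b\sqrt{\frac Jn}.
\end{equation}
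The functions $u_{f,g}$ are uniformly bounded and uniformly Lipschitz in $\bm x\in\operatorname{supp}\P_S$, because $\norm f\le2R$ on $\mathcal X$, $g(\bm0)=0$, and $f,g,A$ have fixed Lipschitz constants. Partition the values of $(\bm x,A_1,A_2)$ by a grid of side $t\le1$ in $\bm x$ and by the pair $(A_1,A_2)$. Then $b\lesssim1$, $\omega\lesssim t$ and $J\lesssim t^{-d}$. The same bounds hold for the functions $\lambda g$ on the reference sphere, since $d^\star\le d$. Two applications of \eqref{eq:hist} yield $\E\,\mathcal E\lesssim t+(nt^d)^{-1/2}$. Take $t=n^{-1/(d+2)}$.
\end{proof}

\subsection{The approximation error}

\begin{lemma}\label{lem:app}
Under \eqref{eq:sieve}, for all sufficiently large $N$ there is $f_0\in\widehat{\mathcal F}$ with $\sup_{\mathcal X}\norm{f_0-f^\star}\lesssim N^{-1/d}$.
\end{lemma}

\begin{proof}
Let $F$ be the projection of $2f^\star$ onto the closed ball of radius $R$ about the origin. It is $2L$-Lipschitz, equals $f^\star$ on $\mathcal X$, and has norm $R$ wherever $\norm{f^\star}\ge R/2$. For an integer $m$ and a single uniform variable $\xi$ on $[0,1)$, round $\bm x\in[0,1]^d$ to a grid point and average:
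\[
[\bm x]_i=\lfloor mx_i+\xi\rfloor/m,\qquad f_0(\bm x)=\E\,F([\bm x]).
\]
Extend $f_0$ to $\R^d$ by clipping each input coordinate to $[0,1]$. Clearly $\norm{f_0}\le R\le B_1$.

\smallskip\noindent\emph{Step 1 (Network size).}
For $\bm v\in\{0,\ldots,m\}^d$, put $\bm y=m\bm x-\bm v$. We have $[\bm x]=\bm v/m$ exactly when $-y_i\le\xi<1-y_i$ for all $i$. Hence
\[
f_0(\bm x)=\sum_{\bm v}F(\bm v/m)\Lambda(m\bm x-\bm v),\qquad
\Lambda(\bm y)=\bigl(1-\max_i(y_i)_+-\max_i(-y_i)_+\bigr)_+.
\]
One hidden layer clips the input, using $t_+-(t-1)_+$. In every later layer, $2(d+d^\star)$ units carry $\bm x$ and a partial sum, using $t=t_+-(-t)_+$. Each $\Lambda(m\bm x-\bm v)$ takes two further units in each of $d+1$ layers. The first $d$ layers update the two running maxima by $\max(a,t)=t+(a-t)_+$ with $t=\pm y_i$, and the last takes the positive part. The architecture therefore accommodates
\[
\bigl(\lfloor W_1/2\rfloor-d-d^\star\bigr)\bigl\lfloor(D_1-1)/(d+1)\bigr\rfloor\asymp N
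\]
summands. The largest $m$ for which all $(m+1)^d$ summands fit satisfies $m\asymp N^{1/d}$.

\smallskip\noindent\emph{Step 2 (Lipschitz constant).}
The coordinate $[\bm x]_i$ is nondecreasing in $x_i$ and has mean $x_i$. Thus $\E\norm{[\bm x]-[\bm x']}_1=\norm{\bm x-\bm x'}_1$, and $f_0$ is Lipschitz with constant $2L\sqrt d\le\bar L$.

\smallskip\noindent\emph{Step 3 (Accuracy and range).}
Let $\bm x\in\mathcal X$ and $s=2L\sqrt d/m\asymp N^{-1/d}$. Since $\norm{[\bm x]-\bm x}\le\sqrt d/m$, we have $\norm{F([\bm x])-f^\star(\bm x)}\le s$, and hence $\norm{f_0(\bm x)-f^\star(\bm x)}\le s$. For large $N$ we also have $\norm{f^\star([\bm x])}\ge R-s/2\ge R/2$, so $\norm{F([\bm x])}=R$. Consequently,
\[
R\norm{f_0(\bm x)}\ge f_0(\bm x)^\top f^\star(\bm x)
=R^2-\tfrac12\E\norm{F([\bm x])-f^\star(\bm x)}^2\ge R^2-\tfrac12s^2.
\]
For $C_\Delta$ large enough, $s^2/(2R)\le\Delta$. Thus $R-\Delta\le\norm{f_0}\le R$ on $\mathcal X$, and $f_0\in\widehat{\mathcal F}$.
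\end{proof}

\subsection{Completion of the proof}

By Proposition~\ref{prop:spread} and Assumptions~\ref{ass:rates} and~\ref{ass:refine}, we have $\epsilon\le1/8$ once $n$ is large. This is the only use of Assumption~\ref{ass:refine}. Every $f\in\widehat{\mathcal F}$ then satisfies
\[
\E_T\Err(G_f)\lesssim\mathcal L(f)+\epsilon_1.
\]
Indeed, this follows from Theorem~\ref{thm:pop} if $\mathcal L(f)\le c_0$, and from $\Err(G_f)\le1\le\mathcal L(f)/c_0$ otherwise. Since $\hat f$ is independent of the target sample, \eqref{eq:decomp} and Lemma~\ref{lem:sta} give
\begin{equation}\label{eq:oracle}
\E\,\Err(G_{\hat f})\lesssim s+s^2+n^{-1/(d+2)}+\zeta+\epsilon_1.
\end{equation}
Lemma~\ref{lem:app} provides $s\lesssim N^{-1/d}\asymp n^{-1/(2d+4)}$. Condition \eqref{eq:critic} and $d^\star\le d$ give $\zeta=\widetilde{\mathcal O}(n^{-1/(d+2)})$, so $\zeta\lesssim n^{-1/(2d+4)}$. Finally, $\epsilon_1\lesssim n^{-\alpha}$. This proves \eqref{eq:main}. Its right-hand side is dominated by the middle term of \eqref{eq:original}, and the other two terms of \eqref{eq:original} are nonnegative. \hfill$\square$

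\end{document}
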